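# Differential Privacy by Sampling with Replacement: a Square-Root Law up to Leakage and Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learning algorithm can perturb gradients, or it can perturb secretly sampled records, as the differentially private sliced Wasserstein distance does. We determine the power of the second approach. We consider all protocols that draw records independently, with replacement, from a dataset of size $n$ and publish $T$ bits, each computed from one drawn record. A draw may be revisited and need not be private on its own. The transcript as a whole is assumed $(\varepsilon,\delta)$-differentially private, with $1/n\le\varepsilon\le1$ and $\delta\ll\varepsilon/n$.

Our main result is that every such protocol can be simulated by adaptive full-batch averages with Gaussian noise. It follows that it can be simulated by a locally private protocol with about $(n\varepsilon)^2$ users drawn from the same dataset, and we also prove the converse. Noisy one-dimensional slices, with adaptively chosen encoders, can simulate the entire class. At constant simulation error, the overhead is polylogarithmic times $1+\ell$, where $\ell$ measures the leakage of one draw. This parameter is logarithmic for slices with bounded signal-to-noise ratio, and it never exceeds the record length. The linear dependence on $\ell$ in the main result is necessary up to logarithms.

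## 1. Introduction

Most private training methods add noise to gradients (Abadi et al., 2016). Rakotomamonjy and Ralaivola (2021) proposed another route for generative modeling and domain adaptation. They sample records, encode them, project the encodings on random directions and add Gaussian noise. The sliced Wasserstein distance (SWD) and its gradients are then obtained by post-processing. They argued that this uses amplification by subsampling better than gradient sanitization does.

Their proposal raises a general question. Suppose that we may replace the encoder, the projections, the noise and the privacy accountant by anything we like. What can be achieved by publishing information about secretly sampled records? Amplification theorems give sufficient conditions for privacy, so they place no limit on this approach. A limit requires a converse that starts from the privacy of the transcript.

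We prove such a converse for independent sampling with replacement. Up to logarithmic factors and a leakage factor, and for the privacy parameters above, our contributions are the following:

i) Every private sampling protocol can be simulated by noisy full-batch averages under a per-record privacy filter (Theorem 1).

ii) Sampling protocols on $n$ records are equivalent to fully interactive local protocols with $(n\varepsilon)^2$ users drawn from those records. The slicing mechanism is universal for this class (Corollary 1).

iii) When the leakage is polylogarithmic, choosing the best of $K$ encoders for an SWD loss needs about $\sqrt K$ records, while a trusted curator needs about $\log K$ (Corollary 2).

The simulations reproduce the law of the whole transcript, so they apply to every task and every bounded loss.

**Outline.** Section 2 defines the models. Section 3 proves the simulation theorem, and Section 4 derives its consequences. Section 5 discusses earlier work. Section 6 shows that the leakage factor cannot be removed.

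## 2. Problem Statement and Background

Records belong to a finite set $\mathcal X$ of arbitrary size. A dataset $D=(x_1,\dots,x_n)$ has empirical distribution $\mu_D$, and $\mu(f)=\sum_x\mu(x)f(x)$. The letters $C,c$ denote positive absolute constants, and $Z$ denotes a fresh standard Gaussian variable.

### 2.1 Slicing and Sampling Protocols

One step of the *slicing mechanism* draws $X\sim\mu_D$ and publishes
$$U^\top g(X)+\mathcal N(0,\sigma^2I_k).$$
The encoder $g:\mathcal X\to\mathbb R^d$ may depend on earlier outputs. The matrix $U$ has $k$ random unit columns and is public. A minibatch consists of several such steps. At finite precision, this is a special case of the following model.

**Definition 1 (Sampling protocol).** A protocol has a public random seed and slots $j=1,\dots,N$ holding records $X_j$. In round $t\le T$, the seed and the earlier bits determine a slot $j_t$ and a function $a_t:\mathcal X\to[-1,1]$. A bit $y_t\in\{\pm1\}$ with mean $a_t(X_{j_t})$ is then published. The *transcript* consists of the seed and the bits. In a *sampling protocol* on $D$, the $X_j$ are hidden independent draws from $\mu_D$.

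A long message takes several rounds with the same slot. Private memory within a slot adds no generality, since $a_t$ can be taken to be the conditional mean given the record and the public history. The likelihood of slot $j$ is
$$p_{j,t}(x)=\prod_{t'\le t:\ j_{t'}=j}\frac{1+y_{t'}a_{t'}(x)}2 .$$
Given the seed, the first $t$ bits have probability $\prod_j\mu_D(p_{j,t})$.

### 2.2 Differential Privacy and Leakage

A mechanism is $(\varepsilon,\delta)$-*differentially private* (DP) on $n$ records if $P_D(A)\le e^\varepsilon P_{D'}(A)+\delta$ for all events $A$ and all $D,D'\in\mathcal X^n$ differing in one record. For a sampling protocol, we require this of the transcript.

A protocol is $\varepsilon_0$-*local* if its transcript is $(\varepsilon_0,0)$-DP as a function of $(X_1,\dots,X_N)$. Its slots are then called *users*. This is the fully interactive local model.

**Definition 2 (Leakage).** An $(\varepsilon,\delta)$-DP sampling protocol has *leakage at most* $\ell\ge0$ if the functions $a_t$ can be extended to a dummy record $\star$ so that, for every $D$, with probability at least $1-\delta$,
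$$\mu_D(p_{j,T})\le e^\ell p_{j,T}(\star)\quad\text{for all }j.$$

**Remark 1.** There are three useful bounds on the leakage.

- One can always take $\ell=\log|\mathcal X|$, by letting $\star$ imitate a uniform record.
- If each slot publishes at most $m$ bits, one can take $\ell=m\log2$, by letting $\star$ publish fair coins. In particular, we may assume $\ell\le T$.
- For the slicing mechanism with $\|U^\top g(x)\|\le\kappa\sigma$, one can take $\ell=\kappa^2+\log(T/\delta)$. Let $\star$ publish pure noise. The Gaussian $\chi^2$ formula, convexity and data processing give $\mathbb E[\mu_D(p_{j,T})/p_{j,T}(\star)]\le e^{\kappa^2}$. Now apply Markov's inequality to the at most $T$ slots that are used.

### 2.3 Gradient Sanitization

**Definition 3 (Gaussian protocol).** A Gaussian protocol adaptively chooses functions $f_1,\dots,f_J:\mathcal X\to\mathbb R$, using public randomness, and receives $\mu(f_t)+Z_t$. It has *budget* $B$ if $\sum_tf_t(x)^2\le B$ for every $x$ and every history.

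This is full-batch noisy gradient descent with adaptively chosen per-example losses, under the individual filter of Feldman and Zrnic (2021). By their Theorem 3.1, it is $(\alpha,2\alpha B/n^2)$-Rényi DP on $n$ records for all $\alpha>1$. Thus budget $(n\varepsilon)^2$ corresponds to privacy $\varepsilon$, up to a factor of order $\sqrt{\log(1/\delta)}$.

One protocol *simulates* another *within* $\eta$ if it can output a transcript whose law is within total variation distance $\eta$ of the other's.

**Remark 2 (Scope).** Definition 1 excludes sampling without replacement. It also excludes mechanisms whose privacy relies on a hidden joint computation over several draws, such as an aggregated minibatch gradient. The losses and encoders in our simulations are constructed by the proofs, and are not restricted to a fixed architecture.

## 3. Simulating Private Sampling with Gaussian Noise

**Theorem 1.** *Let $n\ge2$, $1/n\le\varepsilon\le1$, $0<\eta<1/2$ and $L=\log(nT/\eta)$. Consider a $T$-bit sampling protocol that is $(\varepsilon,\delta)$-DP on $n$ records and has leakage at most $\ell$. There is a Gaussian protocol with $O(TL)$ queries and budget*
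$$B=C\,n^2\varepsilon^2(\ell+L)L^7$$
*that simulates it within $\eta+Cn\delta/\varepsilon$ on $\mu_D$, for every $D\in\mathcal X^n$.*

The next bit has a mean that is a ratio of two unknown averages. Estimating this ratio accurately in every round would be too expensive. We instead use rough estimates whose errors cancel exactly in the law of the transcript. We then charge their cost to a quantity controlled by privacy.

Throughout the proof, $\mu=\mu_D$ and $x_0\in\mathcal X$ is a fixed public record. Relabeling slots in order of first use, we assume $N\le T$. Put $\theta=e^{-C_0L}$. Call a probability *negligible* if it is at most $\sqrt\theta$ times a fixed polynomial in $n$, $T$ and $\log(1/\theta)$. For a large absolute constant $C_0$, the negligible terms below sum to less than $\eta$.

### 3.1 Privacy Limits the Movement of Posteriors

For $x\in\mathcal X\cup\{\star\}$, define
$$u_{j,t}(x)=p_{j,t}(x)/\mu(p_{j,t}).$$
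On $\mathcal X$, this is the posterior density of $X_j$ with respect to $\mu$. In particular, $u_{j,t}(x)\le n$ for $x\in D$. We first slow the protocol down.

**Lemma 1.** *Up to negligible simulation error and a negligible increase in $\delta$, we may assume that the protocol has $T'=O(TL)$ rounds and that $|a_t|\le1/100$ on $\mathcal X\cup\{\star\}$. Moreover, except with probability $\delta$ plus a negligible term,*
$$u_{j,T'}(\star)\ge\theta e^{-\ell}\quad\text{for all }j.\tag{1}$$

*Proof.* See the appendix. ∎

From now on we work with the slowed protocol. Let $\bar a_t=\mu(u_{j_t,t-1}a_t)$ be the conditional mean of $y_t$, and let $e_t=y_t-\bar a_t$. Round $t$ multiplies $u_{j_t}(x)$ by $(1+y_ta_t(x))/(1+y_t\bar a_t)$. Hence
$$u_{j_t,t}(x)-u_{j_t,t-1}(x)=\psi_t(x)e_t,\qquad
\psi_t(x)=u_{j_t,t-1}(x)\frac{a_t(x)-\bar a_t}{1-\bar a_t^2}.\tag{2}$$
Each $u_{j,\cdot}(x)$ is therefore a positive martingale, and $\mu(\psi_t)=0$. Set
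$$Q_j(x)=\sum_{t:\,j_t=j}\psi_t(x)^2\,\mathbf 1\{u_{j,t-1}(x)\le n\}.$$

**Lemma 2.** *Except with probability $Cn\delta/\varepsilon$ plus a negligible term,*
$$\sum_jQ_j(x)\le Cn^2\varepsilon^2L\quad\text{for all }x\in D\cup\{x_0\}.\tag{3}$$

*Proof.* See the appendix. ∎

### 3.2 The Simulator

The posteriors depend on the unknown $\mu$, so the simulator uses the public functions
$$w_{j,t}(x)=\frac{p_{j,t}(x)}{(1-\theta)p_{j,t}(x_0)+\theta p_{j,t}(\star)}.$$
Their unknown averages are $z_{j,t}=\mu(w_{j,t})$, and $u_{j,t}=w_{j,t}/z_{j,t}$. Round $t$ multiplies the denominator for slot $j_t$ by $(1+y_tb_t)/2$, where $b_t$ is a public convex combination of $a_t(x_0)$ and $a_t(\star)$. Given the seed, the transcript has probability
$$\prod_t\frac{1+y_tb_t}2\ \prod_jz_{j,T'}.\tag{4}$$

We need the classical unbiased estimator of an inverse Gaussian mean (Voinov, 1985),
$$\Psi_\tau(v)=\int_0^\infty e^{-rv-r^2\tau^2/2}\,dr .$$

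**Lemma 3.** *Let $\lambda,\tau>0$ and $v>\tau(\lambda+1)$. Let $Y=\Psi_\tau(v+\tau Z)$ when $|Z|\le\lambda$, and let $Y=\mathbb E[\Psi_\tau(v+\tau Z)\mid |Z|>\lambda]$ otherwise. Then $\mathbb EY=1/v$ and $|1/Y-v|\le\tau(\lambda+1)$.*

*Proof.* See the appendix. ∎

Put
$$\lambda=\sqrt{2\log(1/\theta)},\qquad H=\lceil\log_2(T'+1)\rceil,\qquad s=\frac1{100(H+1)(\lambda+1)}.$$
The rounds of each slot are divided into *epochs*, each with a scale $\zeta$. To *measure* a function $\phi$ means to query $\phi/(s\zeta)$ and rescale the answer, which gives $\mu(\phi)+s\zeta Z$.

Within an epoch, $w_i$ and $z_i$ denote the slot's function and its average after $i$ bits of that epoch. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit set to zero. The algorithm keeps an estimate $c_i$ of $1/z_i$ and a separate estimate $m_i$ of $z_i-z_0$.

> **Algorithm 1 (Simulation of one slot).** Start with $\zeta=1$, $i=0$, $c_0=1$ and $m_0=0$. When the slot is called in round $t$:
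>
> 1. Measure $w_i(a_t-b_t)$, obtaining $A$. Publish $y_t$ with mean $b_t+c_iA$, clipped to $[-1,1]$.
> 2. Increase $i$ by one. Measure $w_i-w_{i^-}$ twice, obtaining $A'$ and $A''$. Set $c_i=\Psi_{s\zeta}(1/c_{i^-}+A')$ and $m_i=m_{i^-}+A''$.
> 3. If $|m_i|\ge\zeta/4$, start a new epoch as follows. Measure $w_i$, and replace $\zeta$ by the larger of the result and $\zeta/2$. Reset $i=0$ and $m_0=0$. Measure the current function again at the new scale, and let $c_0$ be $\Psi_{s\zeta}$ of the result.

For the analysis, define an *ideal run* by changing every measurement with $|Z|>\lambda$. If it is fed to $\Psi$, use the replacement in Lemma 3. Otherwise set its noise to zero. The real and ideal runs agree except with probability $10T'\theta$.

**Lemma 4.** *In the ideal run, $2\zeta/3\le z_i\le4\zeta/3$ throughout each epoch, and $|z_i-z_0|\ge0.24\zeta$ when an epoch is completed. The output has exactly the law (4).*

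*Proof.* We first check the bounds along an arbitrary bit string. Suppose that an epoch starts with $|z_0-\zeta|\le0.02\zeta$, as the first one does. The chain $i,i^-,\dots,0$ has at most $H$ steps, so $|m_i-(z_i-z_0)|\le0.01\zeta$. Until the epoch ends, this gives $z_i\in[0.72\zeta,1.28\zeta]$. One more bit changes $z_i$ by at most $2.1\%$, leaving it in $[0.70\zeta,1.31\zeta]$.

The next scale is within $0.01\zeta$ of the last $z_i$, so the starting condition holds again. Induction with Lemma 3 gives $|1/c_i-z_i|\le0.01\zeta$. Thus $c_i\le1.5/\zeta$ and $|A|\le0.04\zeta$, and clipping never occurs.

Now fix the seed and a bit string. Its probability is the expectation, over the noises, of the product of the probabilities in step 1, computed along that string. The noise of step 1 is centered and is used nowhere else. Also,
$$z_{i+1}-z_i=\frac{y_t\,\mu(w_i(a_t-b_t))}{1+y_tb_t}.$$
Averaging that noise therefore turns the factor of round $t$ into
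$$\frac{1+y_tb_t}2\,\bigl(1+c_i(z_{i+1}-z_i)\bigr).$$

Condition on the noises used for the $m_i$ and the scales. This fixes the epochs, and different epochs now use independent noises. Within an epoch, we claim that for $i$ divisible by $2^h$ and $0\le r\le2^h$,
$$\mathbb E\Bigl[\prod_{l=i}^{i+r-1}\bigl(1+c_l(z_{l+1}-z_l)\bigr)\Bigm|c_i\Bigr]=1+c_i(z_{i+r}-z_i).\tag{5}$$

We use induction on $h$. The case $h=0$ is immediate, and the case $r\le2^{h-1}$ is the induction hypothesis. Otherwise split the product at $i'=i+2^{h-1}$. Since $(i')^-=i$, the two parts are independent given $c_i$, and Lemma 3 gives
$$\mathbb E[c_{i'}\mid c_i]=\frac{c_i}{1+c_i(z_{i'}-z_i)}.$$
The left side of (5) is then
$$\bigl(1+c_i(z_{i'}-z_i)\bigr)\bigl(1+\mathbb E[c_{i'}\mid c_i](z_{i+r}-z_{i'})\bigr)=1+c_i(z_{i+r}-z_i).$$

Since $\mathbb Ec_0=1/z_0$, an epoch of length $r$ contributes $z_r/z_0$. These ratios telescope to $z_{j,T'}$ for slot $j$, which gives (4). ∎

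### 3.3 The Budget

The *cost* of a record $x$ is the sum of $f(x)^2$ over all queries $f$.

**Lemma 5.** *Except with probability $Cn\delta/\varepsilon$ plus a negligible term, every $x\in D$ has cost at most $Cn^2\varepsilon^2(\ell+L)L^7$ in the ideal run.*

*Proof.* See the appendix. ∎

*Proof of Theorem 1.* Run Algorithm 1 for all slots. Before each query, set its value to zero at every $x\in\mathcal X$ whose cost would otherwise exceed $B$. This is a Gaussian protocol with budget $B$ and at most $5T'$ queries, and its description does not depend on $D$. It agrees with the ideal run unless some $|Z|>\lambda$ or some record of $D$ exceeds its budget. Lemmas 1, 4 and 5 conclude the proof. ∎

## 4. Consequences for DP-Distribution Matching

### 4.1 Universality of Slicing and the Square-Root Law

**Proposition 1.** *Consider a Gaussian protocol with $J$ queries and budget $B\ge1$. Let $\eta,\delta\in(0,1/2)$, $\varepsilon,\varepsilon_0\in(0,1]$, $L'=\log(JB/(\eta\delta\varepsilon_0))$ and $N=\lceil CBL'^2/(\eta\varepsilon_0)^2\rceil$. On every $\mu$, it is simulated within $\eta$ by each of the following:*

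*(a) a slicing mechanism with $d=k=1$, encoders bounded by $1/2$ and $JN$ steps, which is $(\varepsilon,\delta)$-DP on $n$ records whenever $n\varepsilon\ge C\sqrt B\,L'$;*

*(b) an $\varepsilon_0$-local protocol with $N$ users drawn independently from $\mu$.*

**Proposition 2.** *Let $\varepsilon,\varepsilon_0\le1$ and $0<\delta<1/2$. An $\varepsilon_0$-local protocol with $N$ users, run as a sampling protocol, is $(\varepsilon,\delta)$-DP on $n$ records whenever $n\varepsilon\ge C\varepsilon_0\sqrt N\log^2(1/\delta)$.*

Both proofs are in the appendix. Combining them with Theorem 1 gives the equivalence. Here $\eta$ is constant, and $\tilde O$ hides powers of $\log(nT/\delta)$.

**Corollary 1.** *Under the assumptions of Theorem 1, with $0<\delta<1/2$, a sampling protocol is simulated within $2\eta+Cn\delta/\varepsilon$, on every dataset of size $n$, by each of the following:*

- *a $1$-local protocol with $\tilde O((1+\ell)n^2\varepsilon^2)$ users drawn from $\mu_D$;*
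- *a scalar slicing mechanism that is $(\varepsilon',\delta)$-DP on the same dataset, with $\varepsilon'=\tilde O(\sqrt{1+\ell}\,\varepsilon)$, provided $\varepsilon'\le1$.*

*Conversely, a $1$-local protocol with $N$ users can be run as an $(\varepsilon,\delta)$-DP sampling protocol as soon as $n\ge C\sqrt N\log^2(1/\delta)/\varepsilon$.*

For protocols with polylogarithmic leakage and polynomial length, no choice of noise, projection or accountant can therefore improve polynomially on gradient sanitization. In the other direction, adaptive slicing matches every Gaussian protocol up to logarithms.

### 4.2 Choosing an Encoder

Let $\mathcal X=\{\pm1\}^K$, and consider the encoders $g_v(x)=x_v$ for $v\le K$. The public source domain is the point mass at $(1,\dots,1)$. The order-one SWD between the encoded source and the encoded private data is $1-\mu_D(g_v)$.

With constant success probability, the exponential mechanism finds an encoder within $\alpha/2$ of the best from $O(\log K/(\alpha\varepsilon))$ records (McSherry and Talwar, 2007).

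**Corollary 2.** *Let $K\ge2$, $0<\alpha\le1/2$, $n\ge C\alpha^{-2}\log K$ and $\delta\le c\varepsilon/n$. Suppose that a protocol as in Theorem 1 finds such an encoder with probability at least $3/4$ on every dataset. Then, with $L=\log(20nT)$,*
$$n\ge\frac{c\sqrt K}{\alpha\varepsilon\sqrt{(\ell+L)L^7}}.$$

*Proof.* See the appendix. ∎

## 5. Related Works

### 5.1 Private Slicing

The mechanism of Section 2.1 is adapted from Rakotomamonjy and Ralaivola (2021), whose accountant is for sampling without replacement. Greenewald et al. (2024) pointed out that the directions must be treated as part of the output, and we follow them. Rodríguez-Vítores et al. (2025) sanitize sliced Wasserstein gradients directly. Ding et al. (2026) obtain the optimal exponent for private synthetic data in the order-one SWD. These works study particular mechanisms or losses, while our results compare classes of mechanisms.

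### 5.2 Amplification and Local Privacy

Amplification by subsampling (Kasiviswanathan et al., 2011; Balle et al., 2018) and by shuffling (Erlingsson et al., 2019) starts from private components. Proposition 2 is a result of this kind. For users who speak once, it follows from subsampling and advanced composition.

The closest converses that we know concern other models. Cheu et al. (2019) show that the randomizer of a private single-message shuffle protocol is locally private with parameter $\varepsilon+\log n$. Cheu and Ullman (2021) prove lower bounds for robust shuffling and pan-privacy that are roughly square roots of local ones, for a family of problems that includes selection. Neither gives a simulation with quadratically many users at a constant local privacy level.

Joseph et al. (2019) simulate fully interactive local protocols by sequential ones, also through posterior distributions. They assume local privacy and pay for the sum of the per-round privacy parameters. Theorem 1 places no privacy assumption on individual rounds or slots.

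The dyadic intervals in Algorithm 1 come from the binary tree mechanism (Dwork, Naor, Pitassi and Rothblum, 2010; Chan et al., 2011). Corollary 2 uses a direct-sum argument in the style of Braverman et al. (2016). The example below is modeled on stability-based histograms, which Balcer and Cheu (2020) used to separate shuffling from local privacy.

## 6. Necessity of the Leakage Factor

**Proposition 3.** *Let $m\ge4$, $\varepsilon\le1$, $0<\delta<1/2$ and $r=\lceil C\log^2(n/\delta)/\varepsilon\rceil\le n$. There is an $(\varepsilon,\delta)$-DP sampling protocol on $n$ records, with leakage at most $m$ and $T\le m+\mathrm{poly}(n/\delta)$, such that every Gaussian protocol simulating it within $1/4$ on all datasets has*
$$B\ge c\,m\,n^2\varepsilon^2/\log^4(n/\delta).$$

*Proof.* Let $\mathcal X=\{0,1\}^m\cup\{\bot\}$, so that the leakage is at most $\log|\mathcal X|\le m$. Publicly hash $\{0,1\}^m$ at random into $\lceil4(n+1)^2/\delta\rceil$ cells. The protocol has two stages.

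First, apply Proposition 1(a) to the cell indicators multiplied by $cn\varepsilon/\log(n/\delta)$, with simulation error $\delta/8$. This stage is $(\varepsilon/2,\delta/4)$-DP. It estimates all cell counts within $r/4$, except with probability $\delta/4$. If no estimate reaches $3r/4$, stop. Otherwise choose a cell with the largest estimate.

Second, make up to $\lceil10n/r\rceil$ fresh draws. A draw in the chosen cell says "yes" with probability $1/2$, and all other answers are "no". The first draw to say "yes" publishes its record, and the protocol stops.

Fix neighbors $D,D'$. Except with probability $\delta/2$ under $D$, the estimates are accurate and the hash is injective on the values in $D\cup D'$. A chosen cell then contains a single value, with multiplicity at least $r/2$ in $D$. This value is the same under both datasets. The log-likelihood ratio of the waiting time is at most $4/r+\lceil10n/r\rceil/n\le\varepsilon/2$ in absolute value. The protocol is therefore $(\varepsilon,\delta)$-DP.

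Let $D_v$ consist of $r$ copies of $v$ and $n-r$ copies of $\bot$. The protocol recovers $v$ with probability at least $1-\delta/4-e^{-5}$, so a simulation recovers it with probability above $1/2$. For a Gaussian protocol, the KL divergence between its laws on $D_v$ and on the all-$\bot$ dataset is at most $2Br^2/n^2$. Fano's inequality gives $Br^2/n^2\ge cm$. ∎

## 7. Conclusion

Up to leakage and logarithmic factors, and for $1/n\le\varepsilon\le1$ and $\delta\ll\varepsilon/n$, private sampling with replacement has the same power as noisy full-batch averages and as local privacy with $(n\varepsilon)^2$ users drawn from the dataset. Scalar Gaussian slices already attain this power. We have not optimized the logarithms. Our proofs do not cover sampling without replacement or aggregated minibatches.

## Appendix

### A.1 Two Martingale Bounds

Let $\xi_t$ be predictable. Given the past, $e_t$ is centered and has range of length two. By Hoeffding's lemma, $\exp(\sum\xi_te_t-\frac12\sum\xi_t^2)$ is a supermartingale. Ville's inequality gives, with probability at least $1-\theta$ and at all end times,
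$$\sum\xi_te_t\le\tfrac12\sum\xi_t^2+\log(1/\theta).\tag{6}$$

If also $|\xi_t|\le n$, then outside a negligible event, every interval $I$ of rounds satisfies
$$\Bigl(\sum_{t\in I}\xi_te_t\Bigr)^2\le CL\Bigl(\theta+\sum_{t\in I}\xi_t^2\Bigr).\tag{7}$$
To see this, apply (6) from every starting time to $\pm2^h\xi_t$, and choose $2^h$ within a factor two of $(\log(1/\theta)/(\theta+\sum_I\xi_t^2))^{1/2}$. Only $O(L)$ integers $h$ are needed.

### A.2 Proof of Lemma 1

Replace each bit $o$ by a block of $M$ conditionally independent bits with mean $o/100$, sent by the same slot. Continue as if the majority of the block had been published. Given the record and the public history, each new bit has mean at most $1/100$ in absolute value. For a suitable odd $M=O(\log(1/\theta))$, each majority is wrong with probability at most $\theta$.

Unless a majority is wrong, the new transcript is a data-independent random encoding of the old one. The new protocol is thus $(\varepsilon,\delta+4T\theta)$-DP, and decoding recovers the old law within $T\theta$.

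Let $P,\tilde P$ be the old and new laws. Let $P^j,\tilde P^j$ be the same laws when slot $j$ holds $\star$. On the event $G$ of Definition 2, we have $P\le e^\ell P^j$. Encoding with correct majorities preserves this inequality.

Let $A_j=\{u_{j,T'}(\star)<\theta e^{-\ell}\}$. Since $u_{j,T'}(\star)=d\tilde P^j/d\tilde P$,
$$\Pr(A_j,\ G,\ \text{all majorities correct})\le e^\ell\tilde P^j(A_j)\le\theta.$$
Hence (1) fails with probability at most $\delta+2T\theta$. ∎

### A.3 Proof of Lemma 2

Fix $x\in D\cup\{x_0\}$, and obtain $D'$ by replacing $x_1$ with $x$. The likelihood ratio of the first $t$ bits under $D'$ and $D$ is
$$R_t=\prod_j\Bigl(1+\frac{u_{j,t}(x)-u_{j,t}(x_1)}n\Bigr)>0.$$
By (2), $R_t-R_{t-1}=\chi_te_t$, where
$$\chi_t=R_{t-1}\,\frac{\psi_t(x)-\psi_t(x_1)}{n+u_{j_t,t-1}(x)-u_{j_t,t-1}(x_1)}.$$

Put $\delta'=\delta+4T\theta$. Let $A_+$ be the event that $R_t$ ever exceeds $e^{2\varepsilon}$, and $A_-$ the event that it ever falls below $e^{-2\varepsilon}$. Stopping at the first crossing and using privacy,
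$$e^{2\varepsilon}P_D(A_+)\le P_{D'}(A_+)\le e^\varepsilon P_D(A_+)+\delta',$$
$$P_D(A_-)\le e^\varepsilon P_{D'}(A_-)+\delta'\le e^{-\varepsilon}P_D(A_-)+\delta'.$$
So $P_D(A_+\cup A_-)\le3\delta'/\varepsilon$. Outside these events, $R_t\ge e^{-2}$ and $|R_t-1|\le7\varepsilon$ for all $t$.

We use the identity
$$\sum_t\chi_t^2e_t^2=(R_{T'}-1)^2-2\sum_t(R_{t-1}-1)\chi_te_t .$$
Apply (6) with $\xi_t=-(R_{t-1}-1)\chi_t/(100\varepsilon^2)$. Since $e_t^2\ge0.98$, we obtain
$$0.98\sum_t\chi_t^2\le49\varepsilon^2+0.49\sum_t\chi_t^2+200\varepsilon^2\log(1/\theta).$$
Thus $\sum_t\chi_t^2\le C\varepsilon^2L$. When $u_{j_t,t-1}(x)\le n$, the denominator of $\chi_t$ lies in $(0,2n]$. Therefore
$$\sum_t(\psi_t(x)-\psi_t(x_1))^2\,\mathbf 1\{u_{j_t,t-1}(x)\le n\}\le Cn^2\varepsilon^2L.$$

Take a union bound over $x\in D\cup\{x_0\}$. For $x\in D$, the indicator is always one. Since $\mu(\psi_t)=0$, averaging over $D$ and applying Jensen's inequality gives $\sum_t\psi_t(x_1)^2\le Cn^2\varepsilon^2L$. The triangle inequality yields (3). ∎

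### A.4 Proof of Lemma 3

Let $\varphi$ and $\bar\Phi$ be the Gaussian density and upper tail. The standard Mills bounds give $t\le\varphi(t)/\bar\Phi(t)\le1+\max(t,0)$.

Consider the even function $F(a)=\Pr(|Z+a|>\lambda)$. For $a\ge0$, its derivative is $\varphi(\lambda-a)-\varphi(\lambda+a)$, so
$$0\le F'(a)\le(\lambda+1)F(a).\tag{8}$$

Fubini's theorem gives $\mathbb E\Psi_\tau(v+\tau Z)=\int_0^\infty e^{-rv}dr=1/v$, and hence $\mathbb EY=1/v$.

Completing the square gives $1/\Psi_\tau(v')=\tau\varphi(v'/\tau)/\bar\Phi(v'/\tau)$, which lies in $[v',v'+\tau]$ for $v'>0$. This settles the case $|Z|\le\lambda$. In the other case, a Gaussian change of measure and (8) give
$$Y=\int_0^\infty e^{-rv}\frac{F(r\tau)}{F(0)}\,dr\in\Bigl[\frac1v,\ \frac1{v-\tau(\lambda+1)}\Bigr].\qquad∎$$

### A.5 Proof of Lemma 5

By Lemma 4, events of the transcript have the same probability in the ideal run as in the slowed protocol.

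Put $\rho_t=\bar a_t-b_t$ and $S_j=\sum_{t:j_t=j}\rho_t^2$. Round $t$ multiplies $z_{j_t}$ by $(1+y_t\bar a_t)/(1+y_tb_t)$. Hence
$$\log z_{j_t,t}-\log z_{j_t,t-1}=d_t+\beta_te_t,\qquad \rho_t^2/2\le d_t\le\rho_t^2,\qquad|\beta_t|\le2|\rho_t|.\tag{9}$$
Here $d_t$ is the KL divergence between bits with means $\bar a_t$ and $b_t$, and $\beta_t=\operatorname{artanh}\bar a_t-\operatorname{artanh}b_t$.

We work on the event where all of the following hold:

- the bounds (1) and (3);
- $u_{j,t}(\star)\le\theta^{-1/2}$ for all $j,t$;
- the bound (7), on the rounds of each slot, for $\xi_t=\beta_t$ and for $\xi_t=\psi_t(x)\mathbf 1\{u_{j_t,t-1}(x)\le n\}$ with $x\in D\cup\{x_0\}$.

By Ville's inequality, the second condition fails with probability at most $T\sqrt\theta$. The event therefore has the required probability. The rest of the proof is deterministic. Let $T_j$ be the number of rounds of slot $j$.

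**Step 1: the movement of $z_j$.** We have $1/z_j=(1-\theta)u_j(x_0)+\theta u_j(\star)$ at all times. By (1), $\log z_{j,T'}\le\ell+2\log(1/\theta)$. Equations (9) and (7) give $S_j/2\le\ell+CL+\sqrt{CL(\theta+S_j)}$, and so
$$S_j\le C(\ell+L).\tag{10}$$

The definition of $b_t$ gives, with $z$ and $u$ evaluated for slot $j_t$ just before round $t$,
$$-\rho_t/z=(1-\theta)u(x_0)(a_t(x_0)-\bar a_t)+\theta u(\star)(a_t(\star)-\bar a_t).$$
If $u_j(x_0)$ stays in $[1/2,2]$, then $z\le4$ and $|\rho_t|\le4(|\psi_t(x_0)|+\sqrt\theta)$. In that case $S_j\le32Q_j(x_0)+32\theta T_j$.

If $u_j(x_0)$ leaves this interval, then (7) up to the first exit gives $1/4\le CL(\theta+Q_j(x_0))$. Thus $Q_j(x_0)\ge c/L$, and we can use (10). In both cases,
$$S_j\le CL(\ell+L)Q_j(x_0)+C\theta T_j.\tag{11}$$

**Step 2: intervals within an epoch.** Let $I$ be an interval of a slot's rounds inside one epoch, and put $S_I=\sum_I\rho_t^2$. The change $\Delta_I$ of $\log z$ over $I$ has absolute value at most $\log2$. Equations (9) and (7) first give $S_I\le CL$, and then
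$$\Delta_I^2\le2S_I^2+CL(\theta+S_I)\le CL(\theta+S_I).\tag{12}$$

**Step 3: the cost of one slot.** Fix $x\in D$, and let $\hat u_j=\max_tu_{j,t}(x)\in[1,n]$. Measuring $\phi$ costs $s^{-2}(\phi(x)/\zeta)^2$. We use $w=zu$ and $z/\zeta\in[2/3,4/3]$ to bound $(\phi(x)/\zeta)^2$ for the three kinds of measurements in Algorithm 1.

- For $\phi=w_i(a_t-b_t)$, it is at most $C(\psi_t(x)^2+\hat u_j^2\rho_t^2)$.
- For $\phi=w_i-w_{i^-}$, write $\phi=z_i(u_i-u_{i^-})+u_{i^-}(z_i-z_{i^-})$, and let $I$ be the corresponding interval of rounds. By (7) and (12), it is at most $CL(\sum_I\psi_t(x)^2+\hat u_j^2(S_I+\theta))$. Each round lies in at most $H$ such intervals.
- For the two measurements that follow a completed epoch $I$, it is at most $C\hat u_j^2$. Lemma 4 gives $|\Delta_I|\ge0.18$. By (12), this is at most $CL\hat u_j^2(S_I+\theta)$.

The cost of $x$ in slot $j$ is therefore at most
$$Cs^{-2}HL\bigl(Q_j(x)+\hat u_j^2S_j+n^2\theta T_j\bigr).$$

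**Step 4: summing over slots.** Equations (2) and (7) give $\hat u_j^2\le C+CLQ_j(x)$. Together with (10), (11) and (3),
$$\sum_j\hat u_j^2S_j\le CL(\ell+L)\sum_j\bigl(Q_j(x)+Q_j(x_0)\bigr)+C\theta T'\le Cn^2\varepsilon^2(\ell+L)L^2.$$
Here we used $n^2\theta T'\le1\le n\varepsilon$. Since $s^{-2}HL\le CL^5$, the total cost is at most $Cn^2\varepsilon^2(\ell+L)L^7$. ∎

### A.6 Proof of Proposition 1

To answer a query $f$, let $N$ slots publish $f(X_j)/\sqrt N+Z_j$, and divide the sum by $\sqrt N$. The answer is the sample mean of $f$ plus a standard Gaussian.

For (a), use fresh slots for each query. After rescaling, this is slicing with $g=f/(2\sqrt B)$ and $\sigma=\sqrt N/(2\sqrt B)$. For (b), reuse the same slots.

**Accuracy.** Under the true Gaussian law, the queries are independent of the sampled records. By convexity and the chain rule, the KL divergence from the true law to the simulated one is at most $\frac1{2N}\mathbb E\sum_t\mu(f_t^2)\le B/(2N)$. Pinsker's inequality bounds the error by $\eta/4$.

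**Censoring.** Put $r=1+\sqrt{2\log(20JN/(\eta\delta))}$, so that $r^2=O(L')$. Replace every message outside $[-r,r]$ by a special symbol, treated as zero in the sum. This changes the run with probability at most $\eta\delta/10$.

The log-likelihood of a censored message is $(r+1)$-Lipschitz in the Gaussian mean on $[-1,1]$. For the special symbol, this follows from (8). Write $\kappa=(r+1)\sqrt{B/N}$, which is at most $\varepsilon_0/4$.

We use the martingale form of advanced composition (Dwork, Rothblum and Vadhan, 2010). Suppose that a log-likelihood ratio has increments bounded by predictable $\varepsilon_t\le1$, with $\sum_t\varepsilon_t^2\le v$. Their conditional means are at most $2\varepsilon_t^2$ in absolute value. Hoeffding's lemma and Ville's inequality then bound its absolute value at all times by
$$2v+\sqrt{2v\log(2/\beta)},\tag{13}$$
except with probability $\beta$.

**Privacy in (a).** The censored likelihoods of any two records are within a factor $e$. Replacing $x$ by $x'$ in the dataset therefore changes the log-likelihood of one message by at most $e(r+1)|f(x)-f(x')|/(n\sqrt N)$. The squares of these bounds sum to at most $v=4e^2(r+1)^2B/n^2$.

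By (13), the censored transcript is $(\varepsilon,\delta/2)$-DP under the stated condition. Removing the censoring adds at most $(1+e)\eta\delta/10$ to the second parameter.

**Privacy in (b).** Keep the censoring. Each user tracks the log-likelihood ratio of its messages against messages with mean zero. Once this exceeds $\varepsilon_0/4$ in absolute value, the user switches permanently to mean zero.

For every record, the ratio then stays in $[-\varepsilon_0/2,\varepsilon_0/2]$, so the protocol is $\varepsilon_0$-local. By (13) with $v=\kappa^2$ and $\beta=\eta/(4N)$, the probability that any user switches is at most $\eta/4$.

Finally, both protocols can be implemented with logarithmically many bits per message. Truncation, rounding and public uniform dithering change each Gaussian law by an arbitrarily small inverse polynomial. They preserve privacy, because the bounds above hold for every adaptive choice of queries within the budget. ∎

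### A.7 Proof of Proposition 2

Let $D'$ replace $x$ by $x'$, and put $M_{j,t}=u_{j,t}(x')-u_{j,t}(x)$. Under $P_D$, these are martingales starting at zero. Local privacy gives $|M_{j,t}|\le e^{\varepsilon_0}-e^{-\varepsilon_0}\le3\varepsilon_0$.

Only one of them moves in each round, so their square functions satisfy $S(\sum_jM_j)^2=\sum_jS(M_j)^2$. Burkholder's inequality (1988) states that, for $q\ge2$,
$$(q-1)^{-1}\|S(M)\|_q\le\|M_T\|_q\le(q-1)\|S(M)\|_q .$$
Using both sides and the triangle inequality in $L^{q/2}$ gives $\|\sum_jM_{j,T}\|_q\le3q^2\varepsilon_0\sqrt N$.

Take $q=2+\log(1/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$\log\frac{dP_D}{dP_{D'}}=-\sum_j\log\Bigl(1+\frac{M_{j,T}}n\Bigr)\le\frac{3eq^2\varepsilon_0\sqrt N}n+\frac{9N\varepsilon_0^2}{n^2}\le\varepsilon .$$
This implies $(\varepsilon,\delta)$-DP. ∎

### A.8 Proof of Corollary 2

Theorem 1 with $\eta=1/20$ gives a Gaussian protocol with budget $B$ that succeeds with probability at least $2/3$. Implement each query by letting record $i$ publish $f(x_i)/\sqrt n+Z_i$, and call the resulting transcript $Y$. Comparison with pure noise gives $I(D;Y)\le B/2$.

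Under $P_0$, let all entries $x_{iv}$ be independent uniform signs. Under $P_v$, let those in column $v$ have mean $\alpha$ instead. The records are independent given $Y$. Hence, with $m_{iv}=\mathbb E_0[x_{iv}\mid Y]$, the likelihood ratio of $Y$ is $\prod_i(1+\alpha m_{iv})$.

We have $\mathbb E_0m_{iv}=0$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Pinsker's inequality and the independence of the entries then give, for the laws of $Y$,
$$\sum_v\mathrm{KL}(P_0\|P_v)\le\alpha^2\sum_{i,v}\mathbb E_0m_{iv}^2\le2\alpha^2\sum_{i,v}I(x_{iv};Y)\le2\alpha^2I(D;Y)\le\alpha^2B.$$

Under $P_v$, Hoeffding's inequality shows that $v$ is the only acceptable encoder with probability at least $0.99$. Averaging over $v$ and using Pinsker's inequality again,
$$0.65\le\frac1K+\sqrt{\frac{\alpha^2B}{2K}} .$$
Thus $B\ge cK/\alpha^2$. Substituting the budget from Theorem 1 proves the claim. ∎
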